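\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{A Short Proof of the Gap-Awareness Separation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An estimator that tracks a moving latent from irregularly timed observations may be shown their values but
not their times. Xu's gap-awareness separation states that such an estimator cannot reach the minimum
mean-square error, whatever its capacity. The original argument examines the optimal gain in a Brownian model
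and then in a change-point model. We give one argument for both, and it computes no filter. In Gaussian
noise, if two lengths of the last gap shared an optimal estimator, they would give the observations the same
law. But they give the last observed increment different variances. This proves the separation for every
latent whose increment variance is strictly increasing. Separately, we extend the result to non-Gaussian noise
for the two original models, and show by example that it fails for unrestricted noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent receives noisy observations of a moving quantity at times it does not choose. Its estimate is
\emph{gap-blind} if it uses the observed values and ignores the time elapsed between them, as an ordinary
recurrent network does. The main theorem of Xu~\cite[Thm.~1]{xu} says that every such estimate exceeds the
minimum mean-square error (MMSE) by at least a penalty $\I_k$, and that irregular sampling makes the penalty
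strictly positive.

The lower bound is an orthogonal decomposition, so the content of the theorem is strictness. In~\cite{xu}
strictness is argued one model at a time. For a Brownian latent, the Kalman gain is shown to increase with the
gap, and the values are then argued to leave the gap undetermined. For a change-point latent, a longer gap is
said to put more weight on the newest observation; this step is not carried out in detail. Both arguments
start from the gap and follow its effect through a filter. We start at the other end: \emph{can the gap be
recovered from the optimal estimator?}

It can. In Gaussian noise the optimal estimator determines the logarithmic derivative of the observation
density in its last coordinate. The last gap has no effect on the earlier observations, which fixes the
constant of integration. The density then determines the variance of the last increment, and that variance
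determines the gap. This is the whole proof (\S\ref{sec:sep}).

One point of scope needs care. The model in~\cite{xu} specifies only the mean and variance of the noise, but
its proof takes the Kalman update to be the posterior mean, which presupposes Gaussian noise. It also varies
the last gap while holding the previous posterior fixed. Theorem~\ref{thm:sep} makes these conventions
explicit and proves strictness for every latent in the model. The wider readings, with other noise laws or
arbitrarily dependent gaps, are treated in \S\ref{sec:real}, and \S\ref{sec:verify} shows that the statement
with no side conditions is false. Neither section is used in the proof of the theorem.

The tools are standard: orthogonal projection and Tweedie's formula. The contribution is to compare two
schedules that differ only in their last gap, which removes the need to know the dynamics of the latent.

\section{Related work}
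\label{sec:related}

\paragraph{Estimation without a time input.}
The model and the separation are due to Xu~\cite{xu}, and we know of no other proof. Helbling et
al.~\cite{helbling} use the same three-term decomposition as our~\eqref{eq:pyth} for flow matching without a
time input. They, and Kadkhodaie et al.~\cite{blind} for blind denoising, study when the hidden time or noise
level can nearly be inferred from high-dimensional data. Those results explain why a penalty of this kind can
be small. Our question is whether it is zero.

\paragraph{Posterior means and densities.}
Tweedie's formula expresses a posterior mean in Gaussian noise through the density of the
observation~\cite{robbins,efron}; the vector form is due to Esposito~\cite{esposito}. It is known that the
formula can be integrated, so that the full vector of posterior means determines the underlying law; see
Arponen et al.~\cite{arponen} and Dytso, Poor and Shamai~\cite[Thm.~2 and \S VII-B]{dps}. This is the closest
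earlier idea, and we borrow it. A filter supplies only the last coordinate of that vector, and the common law
of the past replaces the other coordinates. Formulas of this type have long been used to construct
filters~\cite{masreliez,hansen}. We derive the one identity we need.

\section{Setup: the model and the estimators}
\label{sec:model}

\begin{definition}[Latent and observations]
\label{def:model}
The latent $s(t)$, $t\ge0$, is a real process for which
$G(\Delta)=\Var\big(s(t+\Delta)-s(t)\big)$ depends only on $\Delta$ and is strictly increasing. Arrival times
$0=t_0<t_1<\cdots$ have gaps $\Delta_k=t_k-t_{k-1}$. Put
\[
s_k=s(t_k),\qquad o_k=s_k+\varepsilon_k,\qquad O_k=(o_1,\dots,o_k),
\]
where $\E s_k^2<\infty$ and the $\varepsilon_k$ are i.i.d.\ with mean zero and variance
$\sigma^2\in(0,\infty)$. The latent, the times and the noise are mutually independent.

The two \emph{realizations} named in~\cite{xu} are the following. The \emph{Brownian drift} is
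$s(t)=s(0)+\sqrt q\,W(t)$, with $q>0$ and $W$ a standard Brownian motion independent of $s(0)$. The
\emph{change-point process} starts from a law $\pi$ of variance $\tau^2\in(0,\infty)$ and is redrawn
independently from $\pi$ at the points of a Poisson process of rate $\lambda>0$. They have
$G(\Delta)=q\Delta$ and $G(\Delta)=2\tau^2(1-e^{-\lambda\Delta})$, respectively.
\end{definition}

\begin{definition}[Sampling; gap-blindness]
\label{def:blind}
Sampling is \emph{regular} if the gaps are deterministic. It is \emph{irregular at step $k$} if $\Delta_k$ is
not almost surely a function of $\Delta_{1:k-1}$. For independent gaps this is exactly the condition
$\Var(\Delta_k)>0$ of~\cite{xu}. An estimator $\hat s_k$ is \emph{gap-blind} if it is a measurable function
of $O_k$.
\end{definition}

A \emph{schedule} is a fixed vector of positive gaps $d=(d_1,\dots,d_k)$. We write $\Prob_d$ and $\E_d$ for
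the model run on that schedule. Since the times are independent of everything else, $\Prob_d$ is also the
conditional law given $\Delta_{1:k}=d$.

\section{The separation: one argument for every latent}
\label{sec:sep}

\begin{theorem}[Gap-awareness separation]
\label{thm:sep}
In the model of Def.~\ref{def:model}, every gap-blind estimator satisfies
\[
\E(\hat s_k-s_k)^2\;\ge\;\E\Var(s_k\mid O_k)\;=\;\E\Var(s_k\mid O_k,\Delta_{1:k})+\I_k ,
\]
where the equality defines $\I_k$, and $\I_k\ge0$. The penalty $\I_k$ is positive exactly when the optimal
estimate $\E[s_k\mid O_k,\Delta_{1:k}]$ depends on the gaps, that is, is not almost surely a function of
$O_k$. It is zero under regular sampling.

If the noise is Gaussian and sampling is irregular at step $k\ge2$, then $\I_k>0$ for every latent of the
model, both realizations included. No gap-blind estimator, of any capacity, then attains the MMSE.
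\end{theorem}

\begin{proof}
\emph{The bound.} Let $m=\E[s_k\mid O_k,\Delta_{1:k}]$ and $f(O_k)=\E[s_k\mid O_k]$. We may assume that
$\hat s_k$ has finite error. The differences $s_k-m$, $m-f$ and $f-\hat s_k$ are orthogonal, so
\begin{equation}
\label{eq:pyth}
\E(s_k-\hat s_k)^2=\E(s_k-m)^2+\E(m-f)^2+\E(f-\hat s_k)^2 .
\end{equation}
Taking $\hat s_k=f$ shows that $\I_k=\E(m-f)^2$. The first paragraph of the theorem follows.

\emph{Strictness.} Suppose that $\I_k=0$. Then $m=f$, so for all $d$ in a set of probability one,
\begin{equation}
\label{eq:same}
\E_d[s_k\mid O_k]=f(O_k)\qquad\Prob_d\text{-almost surely}.
\end{equation}
This set contains two schedules $d,d'$ that differ only in their last gap, since otherwise $\Delta_k$ would
be a function of the earlier gaps.

Let $\varphi$ be the $N(0,\sigma^2)$ density. Under $\Prob_d$ the pair $(O_{k-1},o_k)$ has the smooth,
positive density
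\[
p_d(x,y)=\E_d\Big[\varphi(y-s_k)\prod_{j<k}\varphi(x_j-s_j)\Big].
\]
Differentiate in $y$, using the bounded derivative $\varphi'(u)=-u\varphi(u)/\sigma^2$, and divide by $p_d$.
By Bayes' rule the result is Tweedie's formula,
\begin{equation}
\label{eq:tweedie}
\sigma^2\,\partial_y\log p_d(x,y)=\E_d[s_k\mid O_k=(x,y)]-y .
\end{equation}
By~\eqref{eq:same}, the right side equals $f(x,y)-y$ Lebesgue-almost everywhere for both $d$ and $d'$. By
continuity, $p_{d'}(x,y)=c(x)\,p_d(x,y)$ for some function $c$. Integrating over $y$ gives $c=1$, because the
law of $O_{k-1}$ does not involve the last gap. So $O_k$ has the same law under both schedules. But
\begin{equation}
\label{eq:var}
\Var_d(o_k-o_{k-1})=G(d_k)+2\sigma^2 ,
\end{equation}
and $G(d_k)\ne G(d'_k)$, a contradiction.
\end{proof}

\begin{remark}[What the proof no longer needs]
The Kalman gain, the separate change-point argument and the posterior of the gap given the values have all
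dropped out. The dynamics of the latent enter only through~\eqref{eq:var}, so the latent need not be Gaussian
or Markov.
\end{remark}

\section{The two realizations: other noise and other timing}
\label{sec:real}
The proof of the separation is complete. This section goes beyond the setting of the Kalman argument
in~\cite{xu}. The choice of $d,d'$ after~\eqref{eq:same} did not use the noise law, so the first two proofs
start from that pair. The first uses the familiar symmetrization that shows harmonic functions of a reversible
chain to be constant (cf.\ the Dirichlet form in~\cite[Ch.~13]{lp}).

\begin{proposition}[Brownian drift, any noise]
\label{prop:brown}
For the Brownian drift with any noise law, irregular sampling at step $k\ge1$ implies $\I_k>0$.
\end{proposition}

\begin{proof}
Suppose $\I_k=0$, take $d,d'$ with $d_k<d'_k$, and put $g(x,y)=y-f(x,y)$. Then $g(O_k)$ is the posterior
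mean of $\varepsilon_k$ under both schedules. Passing from $d$ to $d'$ adds to $o_k$ an independent centered
Gaussian $Z$, with density $\gamma$, say. The tower property gives
\[
g(O_{k-1},o_k+Z)=\E_d\big[g(O_k)\mid O_{k-1},\,o_k+Z\big].
\]
Fix $O_{k-1}=x$ outside a null set and drop $x$ from the notation. Under $\Prob_d$, $o_k$ has a positive
conditional density $p$, since it contains an independent Gaussian increment. The last display says that
$\int(g(y)-g(z))\,p(z)\gamma(y-z)\,dz=0$ for almost every $y$. Multiply by $p(y)\tanh g(y)$, integrate, and
symmetrize in $y$ and $z$:
\[
\iint\big(g(y)-g(z)\big)\big(\tanh g(y)-\tanh g(z)\big)\,p(y)p(z)\gamma(y-z)\,dy\,dz=0 .
\]
The integrals converge absolutely, as $\gamma$ and $\tanh$ are bounded and $\int|g|p<\infty$. The integrand
is positive unless $g(y)=g(z)$, so $g$ equals almost everywhere its mean
$\E_d[\varepsilon_k\mid O_{k-1}=x]=0$. Then $\sigma^2=\E_d[\varepsilon_ko_k]=\E_d[g(O_k)o_k]=0$, a
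contradiction.
\end{proof}

For the change-point process, let $\Prob^{\rm stay}$ and $\Prob^{\rm jump}$ be the laws of $(s_k,O_k)$ under
$\Prob_d$ given no redraw, and given some redraw, during the last gap. Neither depends on $d_k$, and both give
$(s_k,o_k)$ its unconditional law.

\begin{proposition}[Change points, any noise]
\label{prop:change}
For the change-point process, irregular sampling at step $k\ge2$ implies $\I_k>0$ unless
\begin{itemize}
\item[\textnormal{(A)}] one observation reveals the level: $s_k$ is almost surely a function of $o_k$; or
\item[\textnormal{(B)}] the values can certify that no redraw occurred: for some schedule, an event determined
by $O_k$ is null under $\Prob^{\rm jump}$ but not under $\Prob^{\rm stay}$.
\end{itemize}
Neither exception occurs if the noise has an everywhere positive density.
\end{proposition}

\begin{proof}
Suppose that $\I_k=0$ and (B) fails. The law of $(s_k,O_k)$ under $\Prob_d$ is
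$\theta\Prob^{\rm stay}+(1-\theta)\Prob^{\rm jump}$, with $\theta=e^{-\lambda d_k}$. For bounded $h$, the mean
of $(s_k-f(O_k))h(O_k)$ is affine in $\theta$ and vanishes at two values, hence at all values. So $f$ is the
posterior mean under both $\Prob^{\rm stay}$ and $\Prob^{\rm jump}$. Under $\Prob^{\rm jump}$ the past is
independent of $(s_k,o_k)$, so $f(O_k)=\psi(o_k)$ for some $\psi$. Since (B) fails, this also holds under
$\Prob^{\rm stay}$, where the error is therefore
\[
s_k-\psi(o_k)=o_{k-1}-\psi(o_k)-\varepsilon_{k-1}.
\]
The error is orthogonal to $o_{k-1}-\psi(o_k)$, a function of $O_k$, and it is independent of
$\varepsilon_{k-1}$. So it is orthogonal to itself, which is (A).

If the noise density is positive, then $O_k$ has a positive density under both laws, which excludes (B). The
law of $s_k$ given $o_k$ is then equivalent to $\pi$, which excludes (A).
\end{proof}

Finally, a gap can be random and yet determined by the earlier gaps, as with a clock of unknown period.

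\begin{proposition}[Arbitrarily dependent gaps]
\label{prop:dep}
Let the noise be Gaussian, $k\ge2$ and $\Var(\Delta_k)>0$, with any joint law of the gaps. Then $\I_j>0$ for
some $j\le k$. For both realizations, $\I_k>0$.
\end{proposition}

\begin{proof}
Say that two schedules $d,d'$ \emph{agree at step $j$} if they give the same posterior mean of $s_j$ as a
function of $O_j$. By~\eqref{eq:tweedie} they then give $o_j$ the same conditional law given $O_{j-1}=x$, for
every $x$. Agreement at all $j\le k$ thus forces $d_k=d'_k$, by~\eqref{eq:var}. With~\eqref{eq:same}, this
proves the first claim. For the second, we deduce $d_k=d'_k$ from agreement at step $k$ alone.

For the Brownian drift, $\E_d[o_j\mid O_{j-1}]=\E_d[s_{j-1}\mid O_{j-1}]$, so agreement passes from each step
down to the previous one.

For the change-point process, let $\mu_x$ be the law of $s_{k-1}$ given $O_{k-1}=x$ under $\Prob_d$, and let
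$\theta=e^{-\lambda d_k}$. The conditional law of $o_k$ is $\pi+\theta(\mu_x-\pi)$ convolved with $\varphi$.
Gaussian convolution is injective, so $\theta(\mu_x-\pi)=\theta'(\mu'_x-\pi)$ for every $x$. Choose a half-line
$H=(-\infty,a]$ with $0<\pi(H)<1$, and let $x_{k-1}\to\infty$ with the other coordinates fixed. By Bayes' rule,
$\mu_x(ds)$ is proportional to $e^{sx_{k-1}/\sigma^2}$ times a fixed finite measure equivalent to $\pi$. Hence
$\mu_x(H)\to0$, and likewise $\mu'_x(H)\to0$. In the limit $\theta\pi(H)=\theta'\pi(H)$, so $d_k=d'_k$.
\end{proof}

\section{Verification: the side conditions are needed}
\label{sec:verify}
Each example below has $G$ strictly increasing, gaps of positive variance and $\sigma^2>0$, and yet the penalty
is zero. In the first three the gaps may be i.i.d.

\paragraph{The first step.}
For the change-point process the law of $(s_1,o_1)$ does not depend on $\Delta_1$. So $\I_1=0$ even in
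Gaussian noise, and $k\ge2$ is needed.

\paragraph{Exception (A).}
Take change-point levels $\pm1$ and noise uniform on $[-\frac12,\frac12]$. Then $s_k$ is the sign of $o_k$, and
$\I_k=0$ for all $k$.

\paragraph{Exception (B).}
Take standard Gaussian levels and noise uniform on $\{-1,1\}$. Almost surely, $o_j-o_{j-1}\in\{-2,0,2\}$
exactly when gap $j$ contains no redraw. The values therefore reveal which of the gaps $2,\dots,k$ contain a
redraw. Given that pattern, $(s_k,O_k)$ is independent of the gaps. So $\I_k=0$ for all $k$, although the MMSE
is positive.

\paragraph{A predictable gap.}
Let $s(t)=(t-1)\xi$ with $\xi$ standard Gaussian, so that $G(\Delta)=\Delta^2$. Let $t_1$ be uniform on
$(0,1)$ and $t_2=1$. Both gaps are uniform, but $s_2=0$ and so $\I_2=0$. The last claim of
Prop.~\ref{prop:dep} therefore does not extend to all latents.

\section{Limitations and future directions}
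\label{sec:open}
\paragraph{Assumptions.}
As in~\cite{xu}, the latent is scalar and the arrival times are independent of it. For non-Gaussian noise we
prove strictness only for the two realizations, and only when the last gap is not determined by the earlier
ones. Under exception (B) the penalty can vanish, and we do not characterize when it does.

\paragraph{What is not claimed.}
The proof shows that $\I_k$ is positive and does not estimate its size. We do not address the separate
proposition of~\cite{xu} on adaptive timescales, or the conclusions drawn there about particular network
families.

\paragraph{Future directions.}
Equation~\eqref{eq:var} separates the observation laws by an explicit amount. It would be useful to turn this
into a lower bound on $\I_k$ in terms of the spread of $G(\Delta_k)$, under suitable conditions on the latent.

\section{Conclusion}
In Gaussian noise, once the earlier arrival times are fixed, the optimal estimator determines the law of the
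observations, and that law determines the last gap. One function of the values therefore cannot be optimal for
two different last gaps. This proves the gap-awareness separation for every latent with strictly increasing
increment variance.

\end{document}
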